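# Sketching for Zipfian Frequency Estimation, With and Without Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented sketches use a trained predictor of frequent items to reduce the error of frequency estimation. The theoretical case for them rests on comparisons between particular algorithms on Zipfian streams. We determine, up to constant factors, the best error that any algorithm can attain on such streams. With $S$ bits of memory, the optimal weighted error is $\Theta(\log S/S)$ without predictions and $\Theta(\log\log S/S)$ with a perfect heavy-hitter oracle. For $n$ items, these rates improve the best earlier bounds by factors of $\log n$ and $\log n/\log\log S$. Predictions therefore provably help, although a sketch without them already matches the best guarantee previously known with them. Both upper bounds combine a hashing sketch with approximate counters. The main ingredient is a counter whose rounding decisions are correlated over time, and which stores a Count-Sketch cell in $O(1)$ bits on average.

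## 1 Introduction

Frequency estimation is one of the founding examples of *algorithms with predictions*. Hsu et al. (2019) proposed training a classifier to recognize the frequent items of a stream, and counting those items separately from the rest.

The benefit is usually measured in the following model. Items from $[n]$ arrive in arbitrary order, and item $x$ occurs $f_x$ times. The sorted counts follow Zipf's law, which we require up to a factor of two. Errors are weighted by frequency:

$$\frac{F}{2i}\le f_{(i)}\le\frac Fi\quad(i\in[n]),\qquad \mathrm{Err}=\frac1{F^2}\sum_x f_x\,|\hat f_x-f_x|. \tag{1}$$

Some authors divide the error by a further factor of order $\log n$.

Hsu et al. (2019) and Aamand et al. (2019) analyzed the count-min sketch and Count-Sketch under Zipf's law, and showed that a heavy-hitter oracle improves both. Aamand et al. (2023) gave better algorithms. With $B$ words of memory, their error is $O((\log B+\operatorname{poly}\log\log n)/B)$ without the oracle and $O(1/B)$ with it. Aamand et al. (2025) obtained the second bound deterministically. See also Schmierer and Bercea (2026) for recent work on such oracles.

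To our knowledge, the lower bounds in this line of work concern specific algorithms or restricted classes of them. This leaves open what the optimal error is, and whether predictions improve on *every* algorithm that lacks them.

In this paper we answer both questions. The table measures memory in bits, with $S=\Theta(B\log n)$ when $F$ is polynomial in $n$.

| | Best earlier bound | Optimal error |
|---|---|---|
| No predictions | $O\big((\log S+\operatorname{poly}\log\log n)\log n/S\big)$ | $\Theta(\log S/S)$ |
| Heavy-hitter oracle | $O(\log n/S)$ | $\Theta(\log\log S/S)$ |

Our starting point is the work of Tassarotti, Tristan and Wick (2018) on Bayesian inference. They store the cells of a count-min sketch in approximate counters, so that a given memory budget buys more cells. They also analyze a variant, due to Pitel and Fouquier (2015), in which one uniform random variable drives several increments. This correlation stops rounding from spoiling the minimum taken at query time.

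We use both ideas. What we must protect from rounding is the cancellation between positive and negative updates in a Count-Sketch. We therefore share one uniform variable among consecutive updates to the same cell.

**Contribution**

1. We review the two sketches (§2) and construct a correlated counter that reduces Count-Sketch to $O(1)$ bits per cell on Zipfian streams (§3).
2. We derive the two upper bounds in the table (§4.1).
3. We prove matching lower bounds for all randomized algorithms (§4.2).

## 2 Sketching for Zipfian Streams

A stream consists of insertions, satisfies (1), and is fixed before the algorithm's random choices. The parameters $n$ and $F\ge n$ are known. An *$S$-bit sketch* retains at most $S$ bits between updates. It may flip coins and, as is customary in this model, use fully random hash functions for free. A sketch *with an oracle* chooses $K$ in advance and may ask at any time whether an item is among the $K$ most frequent. Ties favor the smaller name.

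Fix $\gamma>0$. Throughout, $S$ is sufficiently large and

$$\log^4F\le S\le n^{1-\gamma}. \tag{2}$$

Logarithms are in base 2 and $H_k=\sum_{i\le k}1/i$. We write $a\lesssim b$ for $a=O(b)$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 2.1 Sketch 1: Count-Sketch

A row of width $w$ in Count-Sketch (Charikar et al., 2002) uses random functions $h:[n]\to[w]$ and $s:[n]\to\{\pm1\}$. An occurrence of $x$ adds $s(x)$ to cell $h(x)$. The row estimates $f_x$ by $s(x)$ times the content of that cell. Omitting the signs gives a row of the count-min sketch (Cormode and Muthukrishnan, 2005).

The error $e_x$ of a Count-Sketch row satisfies

$$\Pr[\,|e_x|>yF/w\,]\le C_0/y\qquad(y\ge1) \tag{3}$$

for an absolute constant $C_0\ge1$. To see this, note that $x$ collides with another item of rank at most $w/y$ with probability at most $1/y$. The remaining items contribute mean zero and variance at most $w^{-1}\sum_{i>w/y}F^2/i^2\le2yF^2/w^2$. Chebyshev's inequality gives (3).

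We will also use a standard fact about medians. If each of $r$ independent estimates misses an interval with probability at most $p$, with $r$ odd, then their median misses it with probability at most $(4p)^{r/2}$.

### 2.2 Sketch 2: approximate counting

An approximate counter (Morris, 1978) replaces many small increments by a few large ones. Its basic operation is *rounding* a number $z$ to a size $v\ge|z|$. We draw $\omega$ uniformly from $[0,1]$ and emit the *token* $\operatorname{sign}(z)v$ if $\omega<|z|/v$. Otherwise we emit nothing. The output satisfies

$$\mathbb E[\text{output}]=z,\qquad \operatorname{Var}[\text{output}]\le v|z|=v^2\Pr[\text{a token is emitted}]. \tag{4}$$

## 3 Combining the Sketches

For a row of width $w\le F$, let $u$ be the power of two in $(w/2F,\,w/F]$. Rescale every update to $\pm u$, and call $uf_x$ the *mass* of item $x$. The item of rank $i$ has mass at most $w/i$. By (3), collisions cause errors of order one on this scale, so we want to store each cell with additive error $O(1)$.

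### 3.1 Combination 1: Independent Rounding

The obvious method rounds each update independently to a fixed size $v$. Jayaram and Woodruff (2018) shorten the cells of Count-Sketch by sampling in this way.

The variance in (4) then scales with the total mass that enters a cell. A typical cell receives mass of order $\log(n/w)$, although its signed sum is only of order one. This calls for $v\approx1/\log(n/w)$, and so for about $\log\log(n/w)$ bits per cell. Cells containing a frequent item need still finer rounding.

### 3.2 Combination 2: Correlated Rounding

We instead let updates cancel before they are rounded. For a sequence of inputs $\pm u$, define

$$V(W)=\max\sum_{I}\Big|\sum_{t\in I}a_t\Big|,$$

where $a_t$ is the $t$th input and the maximum is over families of at most $W$ disjoint intervals $I$. The *roughness* of the sequence is

$$Z=\max\Big\{1,\ \max_{W\ge1}V(W)/W^{\beta}\Big\},\qquad\beta=1/200 .$$

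**The counter.** Let $u\le1$ be a power of two. The counter holds a total $Y$, initially $0$, and a *gear* $g$, initially $1$. In gear $g$, put

$$B_0=2^g,\qquad B_{\ell+1}=B_\ell^9,\qquad u_\ell=B_\ell^{-9}.$$

If $u_0<u$, all further inputs are added to $Y$ exactly. Otherwise let $L$ be the largest index with $u_L\ge u$. Inputs pass through levels $L,L-1,\dots,0$, and level $\ell$ receives tokens $\pm u_\ell$.

1. Each input is rounded to size $u_L$. The token, if any, goes to level $L$.
2. Each level $\ell\ge1$ divides its tokens into *segments*. Every token ends the current segment with probability $B_\ell^{-6}$. Let $z$ be the sum of the first $B_\ell^7$ tokens of the segment, or of all of them if there are fewer. Any later tokens of the segment are *dropped*. When the segment ends, $z$ is rounded to size $u_{\ell-1}$ and the token, if any, goes to level $\ell-1$.
3. Level $0$ adds its tokens to $Y$.
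4. Each token received by level $\ell$ raises an *alarm* with probability $B_\ell^{-10}$. After an input that caused an alarm has been fully processed, unfinished segments are discarded and $g$ increases by one.

The saving comes from the implementation of step 2. Since $|z|\le B_\ell^{-2}$ and $u_{\ell-1}=1/B_\ell$, a segment can emit a token only if its uniform variable satisfies $\omega<1/B_\ell$. We decide whether this holds when the segment *starts*.

- If it does, the level is *awake*. It records the number and sum of the segment's undropped tokens, and at the end emits a token with probability $|z|B_\ell^2$.
- If it does not, the level stores nothing during the segment.

The gear is a Morris-type counter that raises the precision of busy cells. In this respect it resembles the accelerated counters that Bhattacharyya et al. (2016) use for positive counts.

**Theorem 3.1.** *Run the counter on a fixed sequence with partial sums $A(t)$ and roughness $Z$.*

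*(a) The error satisfies $\big\|\max_t|Y(t)-A(t)|\big\|_2\lesssim1$.*

*(b) The state at time $t$ has a self-delimiting encoding of at most $R+R'_t$ bits. Here $R$ does not depend on $t$, and*

$$\mathbb ER^2\lesssim\log^2(2Z),\qquad \mathbb ER'_t\lesssim1,\qquad R'_t\lesssim\log(2/u)\ \text{ always}.$$

The proof is in Appendix A. By part (a) and Chebyshev's inequality, (3) remains true, with a larger $C_0$, when each cell is stored in such a counter and read as $Y/u$. To use part (b), we show that most cells have small roughness, whatever the order of the stream.

**Lemma 3.2.** *Fix any $h:[n]\to[w]$. Over the random signs, the input sequences of the cells are independent, and their roughnesses satisfy $\sum_b\mathbb E\sqrt{Z_b}\lesssim w$.*

*Proof.* Different cells involve different signs, which gives independence. For $j\ge0$, let class $j$ consist of the ranks in $(w2^j,w2^{j+1}]$. Each item in it has mass at most $a=2^{-j}$.

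Suppose cell $b$ contains $d=d_{b,j}\ge1$ items of class $j$. Let $T$ be the largest absolute value reached by their signed partial sum. We need a crude form of the maximal inequality of Braverman et al. (2016).

Place a checkpoint whenever the accumulated mass of these items reaches a new multiple of $ad^{2/3}$. There are at most $d^{1/3}$ checkpoints, and at each the signed sum has second moment at most $da^2$. The expected maximum over checkpoints is therefore at most $ad^{2/3}$. At any other time, the sum is within $ad^{2/3}$ of its value at the last checkpoint, or of $0$ if there has been none. Hence $\mathbb ET\le2ad^{2/3}$.

These items contribute at most

$$\min\{ad,\,2WT\}\le W^\beta X_{b,j},\qquad X_{b,j}:=(ad)^{1-\beta}(2T)^\beta,$$

to $V(W)$. Jensen's inequality gives $\mathbb EX_{b,j}\le2a\,d^{1-\beta/3}$. Since $\sum_bd_{b,j}\le w2^j$, concavity gives

$$\sum_b\mathbb EX_{b,j}\le2w\,2^{-j\beta/3}.$$

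An item of rank $i\le w$ contributes at most $w/i$ to $V(W)$. Consequently

$$\sqrt{Z_b}\le1+\sum_jX_{b,j}+\sum_{\text{ranks }i\le w\text{ in }b}\sqrt{w/i}.$$

Summing over $b$ and taking expectations proves the lemma. ∎

The next lemma turns expected size into a bound that holds throughout the stream.

**Lemma 3.3.** *Consider at most $k\le F$ counters with $u\ge1/(2F)$, updated at fixed positions of the stream. Suppose their input sequences are independent and*

$$\sum_b\mathbb E\log^2(2Z_b)\lesssim k\lambda^2,\qquad \lambda\ge1,\qquad k\lambda^2\ge\log^3F.$$

*With probability $1-O(1/k)$, their total size is $O(k\lambda)$ at all times.*

*Proof.* The variables $R_b$ of Theorem 3.1 are independent. Their sum has mean $O(k\lambda)$ by Cauchy–Schwarz, and variance $O(k\lambda^2)$. By Chebyshev's inequality, it is $O(k\lambda)$ with probability $1-O(1/k)$.

At a fixed time, the variables $R'_{b,t}$ are independent, have mean $O(1)$, and are bounded by $O(\log F)$. By Hoeffding's inequality, their sum exceeds $Ck\lambda$ with probability at most $F^{-4}$ when $C$ is large enough. The stream has length at most $F^2$, so a union bound over time finishes the proof. ∎

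## 4 Optimal Error

### 4.1 Upper Bounds

Both sketches below abort if their memory would exceed $S$ bits, and then answer $0$ to every query. This has error at most $\sum_i i^{-2}<2$. It therefore suffices to bound the abort probability and the expected error without the memory limit.

The first sketch follows Aamand et al. (2023) in using an auxiliary table to decide which estimates to replace by zero.

**Lemma 4.1.** *There is an $S$-bit sketch without an oracle that has $\mathbb E\,\mathrm{Err}\lesssim\log S/S$.*

*Proof.* Let $k=\lfloor cS\rfloor$ for a small constant $c$. Let $r$ be the smallest odd integer that is at least $\max\{5,\log H_n\}$. By (2), $r\lesssim\log k$. Keep two independent Count-Sketches, with every cell stored in the counter of §3.2:

- a main table with three rows of width $k$ and median estimate $\tilde f_x$;
- a filter with $r$ rows of width $k'=\lfloor k/r\rfloor$ and median estimate $\phi_x$.

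Put $\tau=16C_0F/k'$. Answer $\hat f_x=\tilde f_x$ if $\phi_x\ge2\tau$, and $\hat f_x=0$ otherwise.

There are at most $4k$ cells. Condition on all the functions $h$. Since $\log^2(2Z)\lesssim\sqrt Z$, Lemma 3.2 lets us apply Lemma 3.3 with $\lambda=1$. For small $c$, the abort probability is $O(1/k)$.

By (3) and the median bound, $\Pr[|\tilde f_x-f_x|>yF/k]\lesssim y^{-3/2}$. Hence $\mathbb E|\tilde f_x-f_x|\lesssim F/k$. In the same way,

$$\Pr[\,|\phi_x-f_x|>z\,]\le\big(\tau/(4z)\big)^{r/2}\qquad(z\ge\tau). \tag{5}$$

First consider the answers that are set to zero. If $f_x>4\tau$, then (5) with $z=f_x/2$ gives $\Pr[\phi_x<2\tau]\le(\tau/f_x)^2$. These answers therefore contribute at most

$$\frac1{F^2}\sum_x\min\{f_x^2,\,16\tau^2\}\lesssim\frac\tau F\lesssim\frac rk$$

to the expected error.

Now consider the other answers. An item with $f_x\ge\tau$ has rank at most $k$. An item with $f_x<\tau$ passes the filter with probability at most $2^{-r}\le1/H_n$, independently of $\tilde f_x$. These answers contribute at most

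$$\frac1{F^2}\cdot O\Big(\frac Fk\Big)\cdot\big(FH_k+2^{-r}FH_n\big)\lesssim\frac{\log k}k .$$

Adding the two contributions and the cost of aborting proves the lemma. ∎

With an oracle, one count-min row of approximate counters is enough.

**Lemma 4.2.** *There is an $S$-bit sketch with an oracle that has $\mathbb E\,\mathrm{Err}\lesssim\log\log S/S$.*

*Proof.* Let $K=\lfloor cS/\log\log S\rfloor$. Ignore items outside the top $K$ and answer $0$ for them. Hash the top $K$ items, without signs, into $w=K\lceil\log K\rceil^2$ cells. Create a counter only when its cell is first used. Its unit $u$ is the power of two in $(K\log K/2F,\ K\log K/F]$, which is at most $1$ by (2). Estimate an item by $Y/u$, where $Y$ is the total in its cell.

There are three sources of error:

- Ignored items contribute at most $\sum_{i>K}i^{-2}\le1/K$.
- Collisions contribute at most $H_K^2/w\lesssim1/K$ in expectation.
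- By Theorem 3.1(a), rounding contributes $O(H_K/(uF))=O(1/K)$ in expectation.

The set of occupied cells takes $O(K\log(ew/K))=O(K\log\log K)$ bits. Given the hash function, the inputs are deterministic, and

$$Z_b\le1+\sum_{\text{ranks }i\text{ in }b}\frac{K\log K}{i}.$$

It follows that $\log^2(2Z_b)\lesssim(\log\log K)^2+\sum_{i\text{ in }b}\sqrt{K/i}$. So Lemma 3.3 applies with $k=K$ and $\lambda=\log\log K$. For small $c$, the abort probability is $O(1/K)$. ∎

### 4.2 Lower Bounds

The first obstruction is that a sketch must record the early occurrences of an item before it knows how much that item will matter. The proof is a weighted form of the standard argument for the indexing problem.

**Lemma 4.3.** *Let $Q\le n$ and $q=2^{\lceil2S/Q\rceil+2}$, and assume $2qQ\le F$. Suppose an $S$-bit sketch has no oracle, or has an oracle with $K\ge Q$. Then on some stream, $\mathbb E\,\mathrm{Err}\ge H_Q/(32qQ)$.*

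*Proof.* Put $\Delta=\lfloor F/(2qQ)\rfloor\ge F/(4qQ)$. Draw $U_1,\dots,U_Q$ independently and uniformly from $\{0,\dots,q-1\}$. Independently, draw a uniform permutation $\sigma$ of $[Q]$, and extend it by the identity to $[n]$. The stream has two parts:

- The prefix contains $\Delta U_x$ copies of each $x\in[Q]$.
- The suffix contains $\lceil F/(2\sigma(x))\rceil$ copies of each $x\in[n]$.

Each count lies between $F/(2\sigma(x))$ and $F/\sigma(x)$, so the sorted counts satisfy (1). For $K\ge Q$, the top $K$ items are always $[K]$, so the oracle reveals nothing.

Condition on the hash functions, and let $M$ be the memory after the prefix. Writing $\mathsf H$ for entropy,

$$\sum_x\mathsf H(U_x\mid M)\ge\mathsf H(U\mid M)\ge Q\log q-S.$$

Let $p_x$ be the least probability of error in guessing $U_x$ from $M$. Fano's inequality gives

$$\frac1Q\sum_xp_x\ge1-\frac{S/Q+1}{\log q}\ge\frac12 .$$

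For fixed $\sigma$, the answer $\hat f_x$ is a randomized function of $M$. An answer with error less than $\Delta/2$ determines $U_x$, so the error is at least $\Delta/2$ with probability at least $p_x$. Since $p_x$ does not depend on $\sigma$,

$$\mathbb E\,\mathrm{Err}\ge\frac1{F^2}\sum_{x\le Q}\mathbb E\Big[\frac F{2\sigma(x)}\Big]\frac{p_x\Delta}2\ge\frac{\Delta H_Q}{8F}\ge\frac{H_Q}{32qQ}.$$

Some fixed stream does at least as badly as this average. ∎

A sketch can escape Lemma 4.3 by choosing $K$ small. It must then remember which other items are moderately frequent, with few false positives. We adapt the counting argument for approximate membership (Carter et al., 1978).

**Lemma 4.4.** *Let $Q=\lceil4S/\log\log S\rceil$. Every $S$-bit sketch whose oracle has $K\le Q$ has $\mathbb E\,\mathrm{Err}\gtrsim\gamma/Q$ on some stream.*

*Proof.* Give rank $i$ the count $\lfloor F/i\rfloor$. Assign rank $i$ to item $i$ for $i\le Q$, and assign the other ranks by a uniform permutation. The oracle again reveals nothing.

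Condition on the hash functions and on any coins used to answer queries. Each of the at most $2^S$ final states then determines a set

$$P=\{x>Q:\ \hat f_x\ge F/(8Q)\}.$$

This family of sets does not depend on the permutation. Put $p=1/\log S$. We show that with probability $1-o(1)$, every state has large error.

Suppose $|P|\le p(n-Q)$. The probability that $P$ contains at least half of the items with ranks in $(Q,2Q]$ is at most $2^Qp^{Q/2}\le2^{Q-2S}$. Since $Q=o(S)$, a union bound excludes this for all such $P$. Each missed item has count at least $F/(4Q)$ and error at least $F/(8Q)$. Thus $\mathrm{Err}\ge1/(64Q)$.

Suppose instead that $|P|>p(n-Q)$. Consider the blocks of ranks $(2^j,2^{j+1}]$ with $2^j\ge\sqrt{nS}$ and $2^{j+1}\le n$. There are at least $(\gamma/2)\log n-2$ of them. By the Chernoff bound for sampling without replacement, $P$ contains fewer than $p2^j/2$ items of a given block with probability at most $e^{-p2^j/8}$. Since $2^j\ge Sn^{\gamma/2}$, a union bound excludes this for all blocks and all such $P$.

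An item of $P$ in block $j$ has count between $F/2^{j+2}$ and $F/(16Q)$, so its error is at least $F/(16Q)$. Each block therefore contributes at least $p/(128Q)$. Summing over blocks gives $\mathrm{Err}\gtrsim\gamma/Q$. ∎

The four lemmas together give the main result.

**Theorem 4.5.** *Assume (2). Among $S$-bit sketches, the smallest worst-case expected error on streams satisfying (1) is*

$$\Theta\Big(\frac{\log S}{S}\Big)\ \text{ without an oracle},\qquad\Theta\Big(\frac{\log\log S}{S}\Big)\ \text{ with an oracle}.$$

*The constants depend only on $\gamma$.*

*Proof.* The upper bounds are Lemmas 4.1 and 4.2. Without an oracle, apply Lemma 4.3 with $Q=S$ and $q=16$.

With an oracle, take $Q$ as in Lemma 4.4, which covers $K\le Q$. If $K>Q$, apply Lemma 4.3. Here $q\le8\sqrt{\log S}$, so $2qQ\le F$ by (2), and the error is $\Omega(\sqrt{\log S}/Q)$. In both cases the error is $\Omega(1/Q)$. ∎

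**Example: exact Zipf counts.** Lemma 4.3 uses the factor of two allowed in (1). When $S\ge F^{1/2+\gamma}$, the lower bound without an oracle holds even if the counts are exactly $\lfloor F/i\rfloor$.

Put $\Delta=\lfloor F/(128S)\rfloor$. Each integer $v\in[\Delta,\sqrt F/2]$ is the count of at least $F/(v(v+1))-1\ge F/(4v^2)$ ranks. For each $v\le\sqrt F/4$ with $\lfloor v/\Delta\rfloor$ odd, pair at least $F/(16v^2)$ ranks of count $v$ with ranks of count $v+\Delta$. These pairs are disjoint, and there are at least $F/(64\Delta)\ge2S$ of them. Their smaller counts sum to $\Omega(F\log(\sqrt F/\Delta))=\Omega(\gamma F\log S)$.

Fix equally many pairs of items. In the prefix, an independent fair bit selects one item of each pair to occur $\Delta$ times. The suffix matches item pairs to rank pairs uniformly at random and gives both items the smaller count. All other items receive fixed ranks.

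Given the memory after the prefix, the bits have average conditional entropy at least $1/2$. By Fano's inequality, their average guessing error is at least $1/10$. The final calculation of Lemma 4.3 then gives $\mathbb E\,\mathrm{Err}\gtrsim\gamma\Delta\log S/F\gtrsim\gamma\log S/S$.

## 5 Conclusion

On Zipfian streams, a perfect heavy-hitter oracle improves the optimal error by a factor of $\Theta(\log S/\log\log S)$. Both optimal rates are attained by hashing sketches with approximate counters.

The results assume insertions only, a known scale $F$, and ideal hash functions. The earlier algorithms based on Count-Sketch also tolerate deletions, which ours do not. We have not optimized constants or update time.

## A Accuracy and Size of the Correlated Counter

This appendix proves Theorem 3.1. A segment's variable $\omega$ affects no token or alarm until the segment ends. For the analysis, we may therefore track every segment and draw $\omega$ at its end. This does not change the joint law of tokens, alarms and $Y$.

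Fix a gear $g$ in which counting is not exact, and condition on the history up to its start. The remaining inputs form a fixed sequence of roughness at most $Z$. Unless stated otherwise, all quantities refer to the time spent in this gear.

**Tokens and segments.** Draw in advance, for each level, the independent alarm coins and segment-ending coins of its successive tokens. Let $n_\ell$ be the number of tokens received by level $\ell$, and let $\bar n_\ell$ be the index of its first successful alarm coin. Each input sends at most one token to each level, so $n_\ell\le\bar n_\ell$. The variable $\bar n_\ell$ is geometric with mean $B_\ell^{10}$.

For $\ell\ge1$, let $W_\ell$ be the number of completed segments. It is at most the number of successful ending coins among the first $\bar n_\ell$. Hence

$$\mathbb EW_\ell\le B_\ell^4,\qquad\mathbb EW_\ell^2\le B_\ell^4+2B_\ell^8. \tag{6}$$

Let $d_\ell\le u_\ell\bar n_\ell$ be the total absolute size of the dropped tokens. A drop requires $B_\ell^7$ consecutive failures of the ending coins, starting at an index at most $\bar n_\ell$. Thus $\Pr[d_\ell>0]\le B_\ell^{10}e^{-B_\ell}$, and Hölder's inequality gives

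$$\|d_\ell\|_2\le\|u_\ell\bar n_\ell\|_4\,\Pr[d_\ell>0]^{1/4}\lesssim B_\ell^{7/2}e^{-B_\ell/4}\lesssim B_\ell^{-2}. \tag{7}$$

**Accuracy.** Let $Y_\ell(t)$ be the sum of the tokens received by level $\ell$ up to time $t$. Let $Y_{L+1}(t)$ be the corresponding sum of inputs.

By (4), the errors made in rounding to size $u_\ell$ form a martingale. Its final second moment is at most $u_\ell^2\,\mathbb En_\ell\le B_\ell^{-8}$.

For $\ell=L$, this martingale equals $Y_L-Y_{L+1}$. For $\ell<L$, it differs from $Y_\ell-Y_{\ell+1}$ only through the dropped tokens and the unfinished segment of level $\ell+1$. These account for at most $d_{\ell+1}+B_{\ell+1}^{-2}$.

Doob's inequality and (7) give $\|\max_t|Y_\ell(t)-Y_{\ell+1}(t)|\|_2\lesssim B_\ell^{-4}$. Summing over levels $\ell,\dots,L$, we obtain

$$\|D_\ell\|_2\lesssim B_\ell^{-4},\qquad\text{where } D_\ell=\max_t|Y_\ell(t)-Y_{L+1}(t)|. \tag{8}$$

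Gear $g$ adds at most $D_0$ to the error of $Y$, and $\|D_0\|_2\lesssim2^{-4g}$. Exact counting adds nothing. Summing over gears shows that the overall error $D=\max_t|Y(t)-A(t)|$ has $\|D\|_2\lesssim1$. This proves (a).

**The final gear.** Let $m_\ell=u_\ell\,\mathbb En_\ell$. A token's alarm coin is independent of the event that this token is received. Therefore

$$\Pr[\text{alarm in gear }g]\le\sum_{\ell=0}^LB_\ell^{-10}\,\mathbb En_\ell=\sum_{\ell=0}^L\frac{m_\ell}{B_\ell}. \tag{9}$$

For $\ell<L$, the rounding rule gives $m_\ell=\mathbb E\sum|z|$, summed over the completed segments of level $\ell+1$. These values $z$ are increments of $Y_{\ell+1}$ over disjoint time intervals, so

$$\sum|z|\le Z\,W_{\ell+1}^\beta+2W_{\ell+1}D_{\ell+1}.$$

By (6), (8), Jensen's inequality and Cauchy–Schwarz,

$$m_\ell\lesssim ZB_{\ell+1}^{4\beta}+1\lesssim Z\sqrt{B_\ell}.$$

For $\ell=L$, we have $m_L\le\mu$, where $\mu$ is $u$ times the number of inputs remaining at the start of the gear. Taking singleton intervals in the definition of roughness gives $\mu\le Z(\mu/u)^\beta$. Maximality of $L$ gives $1/u<B_L^{81}$. Hence

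$$m_L\le Z^{200/199}B_L^{81/199}\le Z^2\sqrt{B_L}.$$

Substituting into (9), the alarm probability is $O(Z^22^{-g/2})$. The final gear $G$ therefore satisfies $\Pr[G>g]\lesssim Z^22^{-g/2}$ for every $g$. It follows that $\mathbb EG^2\lesssim\log^2(2Z)$.

**Size.** In gear $g$, the total $Y$ is a multiple of $2^{-9g}$. It also satisfies $|Y|\le V(1)+D\le Z+D$. With self-delimiting integer codes, the pair $(g,Y)$ always fits in

$$R=O\big(G+\log(2+Z+D)\big)$$

bits. The bounds on $G$ and $D$ give $\mathbb ER^2\lesssim\log^2(2Z)$.

The rest of the state is the list of awake levels, whose size we call $R'_t$. An awake level $\ell$ needs $O(\log B_\ell)$ bits for its index, token count and sum.

Condition on all tokens, segment endings and alarms up to time $t$. The variable $\omega$ of each unfinished segment is still uniform, so level $\ell$ is awake with probability $1/B_\ell$. Thus, in every gear, the conditional mean of $R'_t$ is

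$$O\Big(1+\sum_\ell\frac{\log B_\ell}{B_\ell}\Big)=O(1).$$

Even if every level is awake, $R'_t\lesssim1+\sum_{\ell\le L}\log B_\ell\lesssim\log(2/u)$. This proves (b). ∎
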